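# Minimax Bounds for Sampling-Based Planning with Smooth Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the smoothness of the optimal value function helps when a discounted Markovian decision problem on $[0,1]^d$ is solved from a generative model and nothing is assumed about the dynamics. Let $H$ be the effective horizon and let the optimal value function have $\beta$ bounded derivatives. Regression would estimate it accurately enough for control from about $H^{2+d/\beta}$ noisy values. We prove that the optimal exponent for planning is instead of order $\min\{d,d^2/\beta\}$, up to an additive constant. Removing the dimension from the exponent therefore takes smoothness of order $d^2$, where regression needs order $d$. For $1\ll\beta\ll d/\log d$ the exponent is $(1/2+o(1))d$, and a version of fitted value iteration attains it. For large $\beta$ the upper bound comes from a cutting-plane method that draws its basepoints from a curvature measure. Neither algorithm needs concentrability or a small inherent Bellman error. The lower bound builds an interactive proof into the dynamics, and it holds even when the transition kernel is known and the rewards are noiseless.

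**Keywords:** fitted value iteration, generative model, curse of dimensionality, smoothness, minimax lower bounds, approximate linear programming

## 1. Introduction

Large control problems are commonly solved by fitting the optimal value function $V^*$ with polynomials, splines, kernel expansions or neural networks. The reason for preferring these to a grid comes from supervised learning. A function of $d$ variables with $\beta$ bounded derivatives can be estimated to uniform accuracy $\eta$ from about $\eta^{-(2+d/\beta)}$ noisy evaluations (Stone, 1982). Once $\beta$ is comparable to $d$, the dimension no longer matters in the exponent. A planner, however, never observes $V^*$. It observes rewards and transitions, and must infer $V^*$ through the Bellman equation.

Munos and Szepesvári (2007) transferred regression bounds to sampling-based fitted value iteration (FVI) under two further conditions. The function class must have a small inherent Bellman error, and the future-state distributions must be concentrable with respect to the sampling distribution. They asked whether these conditions are necessary and called for tight lower bounds. They also named extreme smoothness as one of the few properties that might lift the curse of dimensionality.

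Our goal is to find out how much smoothness is needed when it is the only assumption. Fix the accuracy of the policy, let $H=1/(1-\gamma)$ grow, and write the minimax number of sampled transitions per action as $H^{e(d,\beta)}$. We prove that, for $d\ge4$,

$$\frac1{56}\min\Big\{d,\frac{d^2}{\beta}\Big\}\;\le\; e(d,\beta)\;\le\;4+13\min\Big\{d,\frac{d^2}{\beta}\Big\}.$$

A greedy policy performs well when $V^*$ is known to accuracy of order $1/H$, so the comparable exponent for regression is $2+d/\beta$.

| Smoothness | Regression | Planning |
|---|---|---|
| $1\ll\beta\ll d/\log d$ | $2+d/\beta$ | $(1/2+o(1))\,d$ |
| $d\le\beta\le d^2$ | at most $3$ | $\Theta(d^2/\beta)$ |
| $\beta\ge d^2$ | at most $3$ | at most $17$ |

Thus there is a wide range of smoothness in which $V^*$ is cheap to represent and to learn from labels, yet every planner pays $H^{\Omega(d)}$. Sufficiently high smoothness does make the exponent dimension-free, for arbitrary dynamics and at a cost linear in the number of actions.

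Both bounds revolve around a maximum principle. Without information about the dynamics, the only place where an incorrect value function must have a Bellman residual is near the point where its error is largest. For a smooth error, the relevant region has diameter about $H^{-1/2}$, which explains the exponent $d/2$. The lower bound hides this region from the planner. The upper bound perturbs the candidate function so that the point of largest error sweeps out a region whose size does not depend on $H$.

Section 2 states the problem and Section 3 the algorithms. Section 4 gives the two lemmas that govern the choice of basepoints. The main results are in Section 5. They are converted to statements about policies in Section 6 and about exponents in Section 7. Related work is discussed in Section 8, and the longer proofs are in the appendices.

## 2. Markovian Decision Problems

We consider discounted Markovian decision problems (MDPs) with state space $\mathcal X=[0,1]^d$, $A$ actions, transition kernel $P$, mean reward $r$ and discount factor $\gamma$. For a bounded measurable function $f$ let

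$$Q_f(x,a)=r(x,a)+\gamma\int f(y)P(dy|x,a),\qquad (Tf)(x)=\max_aQ_f(x,a).$$

The optimal value function $V^*$ is the unique bounded fixed point of $T$. Throughout, $\|\cdot\|$ is the supremum norm on $\mathcal X$.

**Assumption A0 [MDP regularity]** The kernels are Borel measurable, the random rewards lie in $[-1,1]$, $H\ge2$ and $\|V^*\|\le1$.

**Assumption A1 [Smooth optimal value function]** For an integer $\beta\ge1$, all partial derivatives of $V^*$ of order at most $\beta$ are continuous and bounded in absolute value by one.

No continuity is required of $P$ or $r$. If $V^*$ and its derivatives are only bounded by $H$, dividing the rewards by $H$ restores the assumptions and replaces the accuracy $\epsilon$ below by $\epsilon/H$.

A *planner* controls the MDP from a given initial state $x_0$. Before and between control steps it may call a generative model, which returns an independent reward and next state for any state–action pair. For $\epsilon\in(0,1]$, the planner is *$\epsilon$-optimal* if its expected discounted return is at least $V^*(x_0)-\epsilon$ for every $x_0$ and every MDP satisfying A0 and A1.

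The *cost* of a planner is the worst-case number of transitions, simulated or real, that it observes up to the end of control step $\lceil H\rceil$. Let $S(H,A,\epsilon)$ be the least cost of an $\epsilon$-optimal planner. This definition admits planners that interleave computation with control. Our algorithms are more restricted: they compute one value function in advance and then use one-step lookahead.

The constants $c,C$ and those in $O(\cdot)$ depend only on $d$ and $\beta$. The notation $\tilde O(\cdot)$ also hides logarithmic factors.

## 3. Two Sampling-based Algorithms

Both algorithms use the space $\mathcal P_k$ of polynomials of total degree at most $k\ge1$, whose dimension is $m\le(k+1)^d$. They also take a tolerance $\eta\in(0,1]$. At a *basepoint* $x$ they draw $M$ transitions $(R_j,Y_j)$ for each action $a$ and form

$$\hat Q_f(x,a)=\frac1M\sum_{j=1}^M\big[R_j+\gamma f(Y_j)\big],\qquad(\hat Tf)(x)=\max_a\hat Q_f(x,a).$$

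### 3.1 Fitted Value Iteration on a Chebyshev Grid

Let $I=\lceil2k\sqrt H\rceil$ and take the basepoints

$$G=\{(1+\cos(i\pi/I))/2:\ i=0,\dots,I\}^d .$$

Lemma 1 below supplies a linear fitting operator $\Pi$ from functions on $G$ to functions on $\mathcal X$. The algorithm draws its samples once, iterates $V_{t+1}=\Pi\hat TV_t$, and returns the limit. This is single-sample FVI with a particular fitting step.

### 3.2 Cutting Planes with Adaptive Basepoints

The second algorithm maintains an ellipsoid $f_0+\mathcal E\subset\mathcal P_k$, where $\mathcal E$ is centered at the origin. Initially $f_0=0$ and, by John's theorem, we may take

$$\{f\in\mathcal P_k:\|f\|\le3\}\subset\mathcal E\subset\{f\in\mathcal P_k:\|f\|\le3\sqrt m\}.$$

Lemma 2 below associates with $\mathcal E$ a distribution $\mu_{\mathcal E}$ over states. The following round is repeated at most $K$ times.

1. Let $\sigma=\max\{v(x):v\in\mathcal E,\ x\in\mathcal X\}$, attained at the state $\bar x$. If $\sigma\le36mH\eta$, stop.
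2. Draw $N$ basepoints independently from $\mu_{\mathcal E}$ and sample fresh transitions at them.
3. Consider, for each basepoint $x$ and action $a$, the linear inequality
$$f(x)\ge\hat Q_f(x,a)-5\eta. \tag{1}$$
If some member of the *core* $f_0+\mathcal E/(4m)$ violates one of these inequalities, take that inequality as the cut. Otherwise take the cut
$$f(\bar x)\le f_0(\bar x)+\sigma/(2m). \tag{2}$$
4. Replace the ellipsoid by the smallest ellipsoid containing the part of it that satisfies the cut.

The output is the final center $f_0$.

## 4. Locating the Largest Error

Suppose that $V^*-f$ attains its maximum $\Lambda$ at $x$. Using an optimal action at $x$ gives

$$(Tf)(x)-f(x)\ge\Lambda-\gamma\Lambda=\Lambda/H .$$

A residual of this order persists at states where the error is at least $(1-\frac1{2H})\Lambda$. The first lemma says that the grid $G$ is fine enough to see polynomial errors at this relative precision.

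**Lemma 1** *Every $v\in\mathcal P_k$ satisfies $\max_G|v|\ge(1-\frac1{2H})\|v\|$. Consequently there is a linear operator $\Pi$ with $\Pi(v|_G)=v$ for all $v\in\mathcal P_k$ and*
$$\|\Pi y\|\le\big(1-\tfrac1{2H}\big)^{-1}\max_G|y|\qquad\text{for all }y:G\to\mathbb R .$$

To avoid the factor $H^{d/2}$ in $|G|$, the second algorithm tests all functions in the core at once. It then suffices that some basepoint maximize the error of some member of the core. The ellipsoid may become arbitrarily thin in some directions, so we need a bound that does not depend on its shape.

**Lemma 2** *For every full-dimensional ellipsoid $\mathcal E\subset\mathcal P_k$ centered at the origin there is a distribution $\mu_{\mathcal E}$ on $\mathcal X$ with the following property. For any $v\in\mathcal E$ and $\varrho\in(0,1]$, let $E$ be the set of states at which some member of $v+\varrho\mathcal E$ attains its maximum over $\mathcal X$. Then*
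$$\mu_{\mathcal E}(E)\ge\frac12\Big(\frac{\varrho}{200\,mk}\Big)^d .$$

On each face of the cube, $\mu_{\mathcal E}$ is proportional to the intensity of the critical points of a uniformly random member of $\mathcal E$. The perturbed functions fill only a fraction $\varrho^m$ of the volume of $\mathcal E$. Having a critical point at a given state imposes just $d$ linear conditions, and this is why the exponent in the lemma is $d$ rather than $m$. Both lemmas are proved in Appendix A.

## 5. Main Results

The upper bounds involve the MDP only through the distance from $V^*$ to the polynomials.

**Theorem 3** *Assume A0 and suppose that $\min_{f\in\mathcal P_k}\|f-V^*\|\le\eta$. Let $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.*

*(i) With $M=\lceil8\eta^{-2}\ln(2A|G|/\delta)\rceil$, FVI on the Chebyshev grid returns $V$ with*
$$\|V-V^*\|\le7H\eta,$$
*using $\tilde O(A\,k^dH^{d/2}\eta^{-2})$ calls.*

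*(ii) With*
$$K=\lceil8m(m+1)\ln(3m/\eta)\rceil,\quad N=\lceil2(800m^2k)^d\ln(2K/\delta)\rceil,\quad M=\lceil8\eta^{-2}\ln(4AKN/\delta)\rceil,$$
*the cutting-plane algorithm returns $V$ with*
$$\|V-V^*\|\le37mH\eta,$$
*using $\tilde O(A\,k^dm^{2d+4}\eta^{-2})$ calls.*

The proof is in Appendix B. Regression over $\mathcal P_k$ needs about $k^d\eta^{-2}$ samples. Part (i) pays an extra factor $H^{d/2}$ and part (ii) an extra factor $m^{O(d)}$. The next theorem shows that a price of this kind cannot be avoided.

**Theorem 4** *Let $n\ge1$, $g\ge2$ and $q\ge2$ be integers with $ng<d$. Consider either of the following cases:*

*(a) $A\ge2\max\{n,2\}$ and $\omega=2(\lceil\log_2(n+1)\rceil+1)\,g\beta/(d-ng)$;*

*(b) $A\ge Cq^{ng}$ and $\omega=3g\beta/(d-ng)$.*

*If $H\ge Cq^2\ln q$ and $H/\epsilon\ge Cq^{2+\omega}\ln q$, then*
$$S(H,A,\epsilon)\ge2^{-d-2}A\,q^{ng}.$$
*The bound holds on a family of MDPs that share one known transition kernel, have deterministic rewards, and have infinitely differentiable optimal value functions.*

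The proof is in Appendix C. Here is the idea.

Part of the state is a vector $u$, and $V^*$ has a broad smooth peak at a hidden location $z$ on a grid of spacing $1/q$. The rewards depend on $z$ only within distance $1/q$ of the peak. Everywhere else, the Bellman equation must hold for all values of $z$ at once.

An ordinary navigation problem cannot achieve this, because a distance-to-goal function has a kink at the goal. For a smooth peak, a move towards $z$ must be cheap near $z$ and expensive far from it, although the dynamics do not know $z$. We therefore let the controller announce one block of coordinates of $z$ and charge it according to the announcement.

To make lying unprofitable, the rest of the state stores a claim about one symbol of an error-correcting encoding of $z$. Truthful announcements keep the claim true. A lie makes it false with high probability, and a false claim almost always stays false until the controller pays for a restart. Storing the claims in a smooth function costs a factor $q^{-\omega}$ in amplitude. This is affordable because there are far fewer claims than locations.

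## 6. Randomized Policies

Given an estimate $V$, truncate it to $[-1,1]$. As in Section 6 of Munos and Szepesvári (2007), let $\pi_V$ be the policy that draws $M'$ fresh transitions per action at the current state and takes an action maximizing $\hat Q_V$.

**Proposition 5** *Assume A0. If $\|V-V^*\|\le\epsilon/(4H)$ and $M'\ge128H^2\epsilon^{-2}\ln(2A)$, then $\|V^*-V^{\pi_V}\|\le\epsilon$.*

**Proof** The terms averaged in $\hat Q_V$ lie in $[-2,2]$. The sub-Gaussian maximal inequality therefore gives, at every state,
$$\mathbb E\max_a|\hat Q_V(x,a)-Q_V(x,a)|\le2\sqrt{2\ln(2A)/M'}\le\epsilon/(4H).$$
Also $|Q_V-Q_{V^*}|\le\epsilon/(4H)$. Hence the chosen action $\hat a$ satisfies $\mathbb E[V^*(x)-Q_{V^*}(x,\hat a)]\le\epsilon/H$. The loss of a policy is the expected discounted sum of these gaps, which is at most $\epsilon$. ∎

## 7. The Minimax Exponent

Under A1, the multivariate Jackson theorem gives $\min_{f\in\mathcal P_k}\|f-V^*\|\le Ck^{-\beta}$ (see Bagby et al., 2002). Apply Proposition 5 with accuracy $\epsilon/2$ and Theorem 3 with $\delta=\epsilon/(4H)$. No policy loses more than $2H$, so the resulting planner is $\epsilon$-optimal.

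In part (i) take $\eta=\epsilon/(56H^2)$ and $k=O((H^2/\epsilon)^{1/\beta})$. This gives

$$S(H,A,\epsilon)=\tilde O\Big(A\,H^{d/2}\,(H^2/\epsilon)^{2+d/\beta}\Big). \tag{3}$$

In part (ii) take $\eta=\epsilon/(296mH^2)$. If $\beta>d$, then $Ck^{-\beta}\le\eta$ holds for some $k=O((H^2/\epsilon)^{1/(\beta-d)})$, because $m\le(2k)^d$. This gives

$$S(H,A,\epsilon)=\tilde O\Big(A\,(H^2/\epsilon)^{2+d(2d+5)/(\beta-d)}\Big). \tag{4}$$

Both bounds absorb the $\tilde O(AH^3/\epsilon^2)$ transitions used during the first $\lceil H\rceil$ control steps. If the approximation error decays exponentially in $k$, as it does for analytic $V^*$, then $k$ is logarithmic and the cost is $\tilde O(AH^4/\epsilon^2)$ in every dimension.

Now fix $\epsilon\in(0,1]$. Let $e(d,\beta)$ be the infimum of the numbers $e$ such that $S(H,A,\epsilon)=\tilde O(AH^e)$ uniformly in $H$ and $A$. Let $e_0(d,\beta)\le e(d,\beta)$ be the same infimum with the number of actions fixed at $A=d$.

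**Corollary 6** *For $d\ge4$ and $\beta\ge1$,*
$$\frac1{56}\min\Big\{d,\frac{d^2}\beta\Big\}\le e(d,\beta)\le4+13\min\Big\{d,\frac{d^2}\beta\Big\},\qquad e_0(d,\beta)\ge\frac{d^2}{8d+32\beta\log_2d}.$$
*If $d,\beta\to\infty$ with $\beta\log d=o(d)$, then both exponents equal $(1/2+o(1))d$.*

**Proof** By (3), $e\le4+d/2+2d/\beta$. This proves the upper bound for $\beta<2d$ and the upper half of the last claim. For $\beta\ge2d$, (4) gives
$$e\le4+\frac{2d(2d+5)}{\beta-d}\le4+\frac{13d^2}{\beta}.$$

In Theorem 4 we may take $q$ of order $(H/\ln H)^{1/(2+\omega)}$. The exponent is then at least $ng/(2+\omega)$. Choose $g=2$ and $n=\lfloor d/4\rfloor$, so that $d/4\le ng\le d/2$.

In case (b), $\omega\le12\beta/d$ and $A$ can be taken polynomial in $H$. Hence $e\ge d^2/(8d+48\beta)$, which implies the stated bound. Case (a) applies with $A=d$ and has $\omega\le8\beta\log_2(d)/d$, which gives the bound on $e_0$.

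For the last claim use case (a) with $g=2$ and $n=\lfloor(1-\tau)d/2\rfloor$, where $\tau=(\beta\log d/d)^{1/2}\to0$. Then $\omega\to0$ and $ng=(1-o(1))d$. ∎

For fixed smoothness, a number of actions independent of $d$ already forces an exponent linear in $d$. Take $n$ of order $\beta\log(2\beta)$ with $n\ge(\lceil\log_2(n+1)\rceil+1)\beta$, and for $d\ge4n$ let $g=\lfloor d/(2n)\rfloor$. Then $\omega\le2$ in case (a), so the exponent is at least $d/16$ with $2n$ actions.

## 8. Discussion of Related Work

Chow and Tsitsiklis (1989) established the curse of dimensionality for MDPs with Lipschitz data. A recent preprint (arXiv:2612.24076) gives lower and upper bounds, matching on a logarithmic scale, for estimating the value of a single state. Rust (1997) avoids the curse when the transition densities are known and bounded. Kearns et al. (2002) avoid it at a cost exponential in the horizon. Our question is what higher derivatives of $V^*$ can contribute.

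The classical way to make FVI stable for arbitrary dynamics is to fit with an averager (Gordon, 1995; Tsitsiklis and Van Roy, 1996). Averagers cannot reproduce quadratics between their basepoints, so their accuracy saturates at second order. That is a limitation of one family of methods. Theorem 4 shows that the associated exponent $d/2$ binds all algorithms as long as $\beta\ll d/\log d$.

The closest positive result that we know is due to Maran et al. (2024). They attain the regression rate in $\epsilon$ with a generative model, using a fitting operator that is bounded in the supremum norm. They assume that the Bellman operator preserves smoothness, which is a form of completeness. Bound (3) has the regression exponent in $\epsilon$ under smoothness of $V^*$ alone. Minimax rates in other smooth models have been studied by Haußmann et al. (2026) and Hu and Simchi-Levi (2026).

For general function classes, some restriction on the dynamics is necessary (Chen and Jiang, 2019). With a simulator, coverability suffices when the optimal action-value function is realizable (Mhammedi et al., 2024).

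For linear classes, Du et al. (2020) and Weisz et al. (2021b, 2022) prove exponential lower bounds with specially designed features. These do not give an exponent of $H$ at a fixed state dimension and smoothness. TensorPlan (Weisz et al., 2021a) needs only that $V^*$ be nearly linear in $m$ features, but its cost is polynomial in $(mH/\epsilon)^A$. For polynomial features, Theorem 3(ii) is linear in $A$. It requires queries at arbitrary states, which TensorPlan does not. Zanette (2021) shows, for linear action-value functions, that choosing the queries in advance can force a cost of $H^{\Omega(m)}$.

Several of our tools are borrowed. Lemma 1 is a multivariate form of an inequality of Ehlich and Zeller (1964). The inequalities (1) are the constraints of approximate linear programming, for which de Farias and Van Roy (2004) analyzed sampling from a distribution tied to the optimal policy. The proof of Lemma 2 adapts the Alexandrov–Bakelman–Pucci argument, as used in Jensen's lemma for viscosity solutions (Crandall et al., 1992).

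In the lower bound, the use of one action per coordinate of a hidden target follows Weisz et al. (2021a, 2022). Merging two claims about a low-degree polynomial along a line is a standard step in interactive proofs (Lund et al., 1992; Goldwasser et al., 2015). To our knowledge, the shape-independent sampling bound of Lemma 2, the use of an interactive proof to make a value function smooth, and the resulting exponents are new.

## 9. Conclusions

When only the optimal value function is smooth, the sample complexity of planning has an exponent of order $\min\{d,d^2/\beta\}$, up to an additive constant. For $\beta$ of order $d^2$ or more, neither concentrability nor a small inherent Bellman error is needed for a dimension-free exponent. Below that order, no algorithm achieves one without a further assumption.

Several questions remain open. The constants in Corollary 6 do not match. With exactly $d$ actions there is a gap of up to a factor $\log d$, and with far fewer actions we do not know the exponent. The results concern exponents at fixed $d$ and $\beta$, and the hidden constants grow quickly with both. We have counted samples and have not bounded the arithmetic needed to draw from $\mu_{\mathcal E}$. Finally, the hard instances have discontinuous dynamics, and it would be useful to know how little regularity of the dynamics restores the regression exponent.

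## Appendix A. Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

The substitution $x_i=(1+\cos\vartheta_i)/2$ turns $v$ into a trigonometric polynomial $\tilde v$ on $\mathbb R^d$ whose frequency vectors have $\ell^1$-norm at most $k$. Let $\vartheta^*\in[0,\pi]^d$ maximize $|\tilde v|$, and let $\vartheta$ be a grid point with $\|\vartheta-\vartheta^*\|_\infty\le\pi/(2I)$.

The function $\varphi(t)=\tilde v(\vartheta^*+t(\vartheta-\vartheta^*))$ is bounded by $\|v\|$ on $\mathbb R$, has exponential type at most $k\pi/(2I)$, and satisfies $\varphi'(0)=0$. Bernstein's inequality gives
$$|\varphi''|\le\Big(\frac{k\pi}{2I}\Big)^2\|v\|\le\frac{\|v\|}H .$$
Hence $|\varphi(1)|\ge(1-\frac1{2H})\|v\|$.

By the Hahn–Banach theorem, for each $x\in\mathcal X$ there are weights $(\lambda_y(x))_{y\in G}$ of $\ell^1$-norm at most $(1-\frac1{2H})^{-1}$ such that $v(x)=\sum_y\lambda_y(x)v(y)$ for all $v\in\mathcal P_k$. Choosing the weights of least Euclidean norm makes them measurable in $x$. These weights define $\Pi$. ∎

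### A.2 Proof of Lemma 2

We first compare the maximum and the mean of a polynomial. Let $F$ have degree at most $j\ge1$ on a convex body $B$ of dimension at most $m$, and let $Y$ be uniform on $B$. Then

$$\max_B|F|\le2(4em)^j\,\mathbb E|F(Y)|. \tag{5}$$

To see this, let $y^*$ maximize $|F|$ and put $Y_s=(1-s)Y+sy^*$. For $0\le s\le1/(2m)$, the density of $Y_s$ relative to that of $Y$ is at most $(1-s)^{-m}\le2$. Extrapolate the polynomial $s\mapsto F(Y_s)$ to $s=1$ from the nodes $i/(2mj)$, $i=0,\dots,j$. The absolute values of the Lagrange coefficients sum to at most
$$\sum_{i=0}^j\frac{(2mj)^j}{i!\,(j-i)!}=\frac{(4mj)^j}{j!}\le(4em)^j .$$
Taking expectations proves (5).

**Construction of the distribution.** The cube is the disjoint union of $3^d$ relatively open faces $\Phi$. We define a distribution $\mu_\Phi$ on each face and let $\mu_{\mathcal E}$ be their average. On a vertex, $\mu_\Phi$ is the point mass.

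Let $\Phi$ have dimension $j\ge1$, with free coordinates $x_1,\dots,x_j$. Gradients and Hessians below refer to these coordinates. Volumes, written $|\cdot|$, are taken in the monomial basis.

Let $\mathcal U\subset\mathcal P_k$ be spanned by the monomials other than $x_1,\dots,x_j$. For $x\in\Phi$ and $\psi\in\mathcal U$ define the polynomial
$$\Psi(x,\psi):\ y\mapsto\psi(y)-\sum_{i\le j}\partial_i\psi(x)\,y_i .$$
A polynomial has a critical point along $\Phi$ at $x$ exactly when it equals $\Psi(x,\psi)$, with $\psi$ its component in $\mathcal U$. The Jacobian of the map $\Psi:\Phi\times\mathcal U\to\mathcal P_k$ has absolute value $|\det\nabla^2\psi(x)|$.

For fixed $x$, the map $\psi\mapsto\Psi(x,\psi)$ is linear and injective. Therefore $\mathcal E_x=\{\psi:\Psi(x,\psi)\in\mathcal E\}$ is a centered ellipsoid of dimension $m-j$. Put
$$J(x)=\int_{\mathcal E_x}|\det\nabla^2\psi(x)|\,d\psi .$$
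By the area formula, $\int_\Phi J$ is the integral over $w\in\mathcal E$ of the number of nondegenerate critical points of $w$ on $\Phi$. Bézout's theorem bounds this number by $k^j$, so

$$\int_\Phi J\le k^j|\mathcal E|. \tag{6}$$

Let $\mu_\Phi$ have density proportional to $J$. If $\int_\Phi J=0$, choose $\mu_\Phi$ arbitrarily.

**The measure of $E$.** The set $E$ is compact. There is a face $\Phi$ such that the polynomials in $v+\varrho\mathcal E$ with a maximizer in $\Phi$ have volume at least $3^{-d}\varrho^m|\mathcal E|$. If $\Phi$ is a vertex, then $\mu_\Phi(E)=1$.

Otherwise each of these polynomials equals $\Psi(x,\psi)$ for some $x\in E\cap\Phi$ and some $\psi$ in
$$B_x=\{\psi:\Psi(x,\psi)\in v+\varrho\mathcal E\}.$$
In the Euclidean structure whose unit ball is $\mathcal E$, a section of a ball of radius $\varrho$ has radius at most $\varrho$. Hence $|B_x|\le\varrho^{m-j}|\mathcal E_x|$.

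Moreover $B_x\subset2\mathcal E_x$, and $\det\nabla^2\psi(x)$ is a homogeneous polynomial of degree $j$ in $\psi$. By (5), its absolute value on $B_x$ is at most $2(8em)^jJ(x)/|\mathcal E_x|$. The area formula now gives
$$3^{-d}\varrho^m|\mathcal E|\le\int_{E\cap\Phi}\int_{B_x}|\det\nabla^2\psi(x)|\,d\psi\,dx\le2(8em)^j\varrho^{m-j}\int_{E\cap\Phi}J .$$
In particular $\int_\Phi J>0$, and (6) yields $\mu_\Phi(E)\ge\frac12\,3^{-d}(\varrho/(8emk))^j$. The face has weight $3^{-d}$ in $\mu_{\mathcal E}$. Since $j\le d$ and $72e<200$, the lemma follows. ∎

## Appendix B. Proof of Theorem 3

Fix $f^*\in\mathcal P_k$ with $\|f^*-V^*\|\le\eta$. By Hoeffding's inequality, at each basepoint and action the inequality

$$|\hat Q_{V^*}(x,a)-Q_{V^*}(x,a)|\le\eta \tag{7}$$

fails with conditional probability at most $2\exp(-M\eta^2/8)$. We need concentration for the single function $V^*$ only.

### B.1 Fitted Value Iteration

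With probability at least $1-\delta$, (7) holds at all points of $G$ and all actions. By Lemma 1, $\Pi\hat T$ is a contraction with modulus at most $\gamma/(1-\frac1{2H})<1$. Its fixed point $V$ satisfies $V-f^*=\Pi(\hat TV-f^*|_G)$. Therefore
$$\big(1-\tfrac1{2H}\big)\|V-f^*\|\le\max_G|\hat TV-f^*|\le\gamma\|V-V^*\|+2\eta\le\gamma\|V-f^*\|+3\eta .$$
Thus $\|V-f^*\|\le6H\eta$ and $\|V-V^*\|\le7H\eta$. The number of calls is $A|G|M$. ∎

### B.2 Cutting Planes

Consider a round that starts with $f^*$ in the ellipsoid. Apply Lemma 2 with $v=f^*-f_0$ and $\varrho=1/(4m)$. Except with conditional probability $\delta/(2K)$, some basepoint maximizes $f^*-f'$ for some $f'$ in the core.

With probability at least $1-\delta$, this happens in every such round and (7) holds at every basepoint and action. We work on this event. We show by induction that the ellipsoid always contains
$$\mathcal B=\{f\in\mathcal P_k:\|f-f^*\|\le\eta\}.$$
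This is true initially because $1+2\eta\le3$.

Every $f\in\mathcal B$ is within $2\eta$ of $V^*$. By (7),
$$f(x)-\hat Q_f(x,a)\ge V^*(x)-Q_{V^*}(x,a)-5\eta\ge-5\eta .$$
So cuts of type (1) retain $\mathcal B$.

Suppose instead that cut (2) is used. Let $x$ be a basepoint at which $f^*-f'$ attains its maximum $\Lambda$, with $f'$ in the core, and let $a$ be optimal at $x$. Then $V^*-f'\le\Lambda+\eta$ everywhere and $(V^*-f')(x)\ge\Lambda-\eta$. Since $f'$ satisfies (1),
$$5\eta\ge\hat Q_{f'}(x,a)-f'(x)\ge\big[\hat Q_{V^*}(x,a)-V^*(x)\big]+(\Lambda-\eta)-\gamma(\Lambda+\eta)\ge\frac\Lambda H-3\eta .$$
Hence $\Lambda\le8H\eta$. The algorithm has not stopped, so $\sigma>36mH\eta$, and every $f\in\mathcal B$ satisfies
$$f(\bar x)\le f'(\bar x)+9H\eta\le f_0(\bar x)+\frac\sigma{4m}+9H\eta\le f_0(\bar x)+\frac\sigma{2m}.$$
So cut (2) retains $\mathcal B$ as well.

It remains to count the cuts. In suitable coordinates the current ellipsoid is the unit ball, and either cut leaves a subset of $\{w:w_1\le t\}$ with $t=1/(2m)$. By the shallow-cut formula (Bland et al., 1981), this part of the ball lies in an ellipsoid of relative volume
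$$\frac{m(1+t)}{m+1}\Big(\frac{m^2(1-t^2)}{m^2-1}\Big)^{(m-1)/2}\le\exp\Big(-\frac1{2(m+1)}+\frac3{8(m+1)}\Big)=\exp\Big(-\frac1{8(m+1)}\Big).$$
The initial volume is at most $(3\sqrt m/\eta)^m|\mathcal B|$. Fewer than $K$ cuts are therefore possible, and the algorithm stops in step 1. At that point
$$\|f_0-V^*\|\le\sigma+\eta\le37mH\eta .$$
The number of calls is at most $AKNM$. ∎

## Appendix C. Proof of Theorem 4

We first define the MDPs on an abstract set of positions and compute their optimal value functions. We then embed the positions in the cube and bound the performance of any planner.

### C.1 Encodings and Positions

Let $h=1/q$ and $Z=\{0,h,\dots,1\}^g$. The hidden location is $z=(z_1,\dots,z_n)\in Z^n$. For $v,v'\in[0,1]^g$ and $u=(u_1,\dots,u_n)\in([0,1]^g)^n$, put
$$\Gamma(v,v')=\prod_{j=1}^g\cos(v_j-v_j'),\qquad W_z(u)=\prod_{i=1}^n\frac{\Gamma(u_i,z_i)}{\Gamma(0,z_i)} .$$
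Since $\cos1>1/2$, we have $2^{-d}\le W_z\le2^d$. Also $W_z(0)=1$.

The encoding uses polynomials in $\nu$ variables of total degree at most $D$ over a prime field $\mathbb F_p$, where
$$2^{2d+3}Dq^g\le p\le2^{2d+4}Dq^g .$$
Messages are strings of length $L$ over an alphabet $\Sigma$. The parameters are as follows.

- In case (a), $\nu=D=\lceil\log_2(n+1)\rceil$, $\Sigma=\{0,1\}$ and $L=\lceil D\log_2p\rceil$. Let $e_0,\dots,e_n$ be distinct points of $\{0,1\}^\nu$.
- In case (b), $\nu=1$, $D=n$, $|\Sigma|=p^D$ and $L=1$. Let $e_i=i$.

Identify $Z$ with a subset of $\mathbb F_p$. By multilinear or Lagrange interpolation, fix for each $z$ a polynomial $\hat z$ of degree at most $D$ with $\hat z(e_0)=0$ and $\hat z(e_i)=z_i$ for $i=1,\dots,n$. For $\xi\in\mathbb F_p^\nu$ and a block $i$, the *honest polynomial* is
$$G^z_{\xi,i}(\lambda)=\hat z\big((1-\lambda)\xi+\lambda e_i\big).$$
It has degree at most $D$, and it takes the value $\hat z(\xi)$ at $0$ and $z_i$ at $1$. Fix also a surjection $s\mapsto G_s$ from $\Sigma^L$ onto the univariate polynomials of degree at most $D$ with zero constant term.

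There are two kinds of *labels*.

- A *claim* is a pair $(\xi,\zeta)\in\mathbb F_p^\nu\times\mathbb F_p$. It has level $0$. It is *true* for $z$ if $\hat z(\xi)=\zeta$.
- A *draft* is a tuple $(\xi,\zeta,i,B,s)$. Here $B$ is one of the $q^g$ closed cubes of side $h$ with corners in $Z$, and $s$ is a string of length less than $L$. Its level is $|s|+1$. It is *true* for $z$ if $z_i$ is not a corner of $B$ and $s$ extends to some $s'\in\Sigma^L$ with $\zeta+G_{s'}=G^z_{\xi,i}$.

A true draft necessarily has $\hat z(\xi)=\zeta$. The number of labels is $O(p^{2\nu+2})$ in case (a) and $O(p^3)$ in case (b).

A *position* is a pair $(\ell,u)$, where $\ell$ is a label and $u\in[0,1]^{ng}$, with $u_i\in B$ if $\ell$ is a draft. There is one further position $\bot$. The initial position is $x_0=((e_0,0),0)$, whose label is true for every $z$.

Let $b=2^{-d-1}$, and let $\alpha>0$ be an amplitude to be chosen in Section C.3. Define $w_z(\bot)=0$ and, for a label of level $l$,
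$$w_z(\ell,u)=\begin{cases}\alpha\big(\gamma^{-l}W_z(u)-b\big)&\text{if $\ell$ is true for $z$,}\\0&\text{otherwise.}\end{cases}$$
This is positive at true labels, and $w_z(x_0)=\alpha(1-b)$.

### C.2 Dynamics and Optimal Values

Designate $\max\{n,|\Sigma|\}$ actions as *working actions*. The remaining actions, at least $A/2$ in number, are *restart actions*. The reference MDP $\mathcal M_0$ has the following moves.

1. **Restart.** A restart action leads to $x_0$ with reward $-\gamma\alpha(1-b)$. Every action at $\bot$, and every working action not given a role below, does the same.
2. **Open.** At a claim $(\xi,\zeta)$, working action $i\le n$ leads to the draft $(\xi,\zeta,i,B(u_i),\emptyset)$. Here $B(u_i)$ is a grid cube containing $u_i$, with ties broken by a fixed rule. The vector $u$ is unchanged and the reward is $-\alpha b(1-\gamma)$.
3. **Write.** At a draft of level less than $L$, each of $|\Sigma|$ working actions appends its symbol to $s$. The vector $u$ is unchanged and the reward is $-\alpha b(1-\gamma)$.
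4. **Close.** At a draft of level $L$, each of $|\Sigma|$ working actions completes the string to some $s'$. Let $G=\zeta+G_{s'}$ and $v=G(1)$. If $v\notin Z$ or $v$ is a corner of $B$, the action acts as a restart. Otherwise let
$$\kappa=\gamma^{-(L+1)}\Gamma(u_i,v).$$
The reward is $-\alpha b(1-\gamma\kappa)$. With probability $1-\kappa$ the next position is $\bot$. With probability $\kappa$, the block $u_i$ is replaced by $v$ and the label becomes the claim $((1-\lambda)\xi+\lambda e_i,\,G(\lambda))$, where $\lambda$ is uniform on $\mathbb F_p$.

We check that $\kappa$ is a probability. Since $L=O(\ln q)$, the assumption $H\ge Cq^2\ln q$ gives $\gamma^{L+1}\ge1-h^2/8$. Since $v$ is not a corner of $B$, it differs from $u_i$ by at least $h$ in some coordinate. Hence

$$0<\kappa\le\frac{\cos h}{1-h^2/8}\le1-\frac{h^2}4 . \tag{8}$$

Call a position *special* for $z$ if its label is a claim and $z_i$ is a corner of $B(u_i)$ for every $i$. A position is special for at most $2^d$ values of $z$.

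For $z\in Z^n$ and a restart action $a^\circ$, let $\mathcal M_{z,a^\circ}$ be $\mathcal M_0$ with one change: at each position $x$ that is special for $z$, the reward of $a^\circ$ is increased by $w_z(x)$.

**Lemma 7** *The optimal value function of $\mathcal M_{z,a^\circ}$ is $w_z$.*

**Proof** We compute the backup $Q_{w_z}$ of each move.

A restart without the bonus has backup $-\gamma\alpha(1-b)+\gamma w_z(x_0)=0$.

An opening or writing move from level $l$ to a true label has backup
$$-\alpha b(1-\gamma)+\gamma\alpha\big(\gamma^{-l-1}W_z(u)-b\big)=\alpha\big(\gamma^{-l}W_z(u)-b\big).$$
If the move leads to a false label, its backup is negative.

Now take a closing move that does not act as a restart. If $G=G^z_{\xi,i}$, then $v=z_i$ and the new claim is true for every $\lambda$. The new vector $u'$ satisfies $W_z(u)=\Gamma(u_i,z_i)W_z(u')$. The backup is therefore
$$-\alpha b(1-\gamma\kappa)+\gamma\kappa\alpha\big(W_z(u')-b\big)=\alpha\big(\gamma^{-L}W_z(u)-b\big).$$
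If $G\ne G^z_{\xi,i}$, the two polynomials agree at no more than $D$ points. The new claim is then true with probability at most $D/p$. By (8) and $p\ge2^{2d+3}Dq^2$, the backup is at most
$$-\alpha bh^2/4+\alpha2^dD/p\le0 .$$

Call a move *honest* if it opens or writes to a true label, or if it closes with the honest polynomial without restarting. By the definition of truth, honest moves exist only at true labels. We have shown that an honest move at $x$ has backup $w_z(x)$, and that every other move without the bonus has backup at most zero.

At $\bot$ and at false labels there is no honest move and no positive bonus. The largest backup is zero, attained by a restart. At every true draft, and at every true claim whose position is not special, an honest move exists. At a special position with a true claim, the action $a^\circ$ has backup $w_z(x)$. Thus $Tw_z=w_z$ at every position. ∎

### C.3 Embedding in the Cube

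Let $d_0=d-ng$, and write a state as $(y,t)\in[0,1]^{d_0}\times[0,1]^{ng}$. Let $R$ be the least integer such that $R^{d_0}$ is at least the number of labels. By the count in Section C.1, $R^\beta=O(q^\omega)$.

Divide $[0,1]^{d_0}$ into cubes of side $1/R$ and assign distinct cubes to the labels. Define $\chi:[0,1]^{d_0}\to[0,1]$ as follows. On each assigned cube it is a rescaled copy of one fixed $C^\infty$ bump, equal to one at the center and zero near the boundary. Elsewhere it is zero.

A state $(y,t)$ with $\chi(y)>0$ *represents* the position $(\ell,u)$, where $\ell$ is the label of the cube containing $y$. Here $u=t$, except that for a draft the block $t_i$ is mapped affinely onto $B$ to give $u_i$. We identify each position $(\ell,u)$ with its representative whose $y$ is the center of the cube. We identify $\bot$ with the origin.

At a general state, define the reward and transition law of each action as a mixture. Give weight $\chi(y)$ to those of the represented position, and weight $1-\chi(y)$ to those of a restart without bonus. The rewards are deterministic. Put
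$$V_z(y,t)=\chi(y)\,w_z(\ell,u),$$
with $V_z=0$ where $\chi=0$.

All transitions lead to identified positions, where $V_z=w_z$, and a plain restart has backup zero. Each backup at $(y,t)$ is thus $\chi(y)$ times the corresponding backup at the represented position. By Lemma 7, $TV_z=V_z$ on the whole cube, so $V^*=V_z$.

The function $V_z$ is infinitely differentiable. Its derivatives of order at most $\beta$ are bounded by $C\alpha R^\beta$, because $\gamma^{-L}\le2$ and the derivatives of $W_z$ are bounded independently of $q$ and $z$. Choosing
$$\alpha=cq^{-\omega}$$
with $c$ small enough makes every $\mathcal M_{z,a^\circ}$ satisfy A0 and A1. Note also that $0\le V_z\le2^{d+1}\alpha$.

### C.4 The Loss of a Planner

Let $\Delta=\alpha bh^2/4$ and $T_0=\lceil H\rceil$. A trajectory from $x_0$ visits only identified positions, and all rewards of $\mathcal M_0$ are negative. Restarts and closing moves have reward at most $-\Delta$. Every other move raises the level, so at most $L$ such moves occur in a row.

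Since $\gamma^t\ge1/4$ for $t\le H$, every trajectory of $\mathcal M_0$ from $x_0$ satisfies

$$\sum_{t<T_0}\gamma^tr_t\le-\frac\Delta4\Big\lfloor\frac{T_0}{L+1}\Big\rfloor\le-\frac{\Delta H}{8(L+1)} . \tag{9}$$

Say that a transition sampled at $(x,a)$ *touches* $(z,a^\circ)$ if $a=a^\circ$ and $x$ represents a position that is special for $z$. One transition touches at most $2^d$ pairs, and there are at least $q^{ng}A/2$ pairs in all.

Take a planner of cost at most $2^{-d-2}Aq^{ng}$. Run it on $\mathcal M_0$ until it completes $T_0$ control steps or exhausts this budget. The run touches at most half of the pairs. With the same randomness, its run on $\mathcal M_{z,a^\circ}$ is identical until $(z,a^\circ)$ is touched. By averaging, there is a pair that the run on $\mathcal M_{z,a^\circ}$ leaves untouched throughout the first $T_0$ control steps with probability at least $1/2$.

Fix this pair. Let $\tau$ be the number of control steps completed before it is first touched, capped at $T_0$. The rewards of these $\tau$ steps are those of $\mathcal M_0$ and hence negative. With probability at least $1/2$ we have $\tau=T_0$, and then (9) applies. Given the history, the expected discounted return from step $\tau$ onwards is at most $\|V^*\|\le2^{d+1}\alpha$.

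Since $V^*(x_0)\ge0$, the expected loss of the planner is at least
$$\frac{\Delta H}{16(L+1)}-2^{d+1}\alpha=\alpha\Big(\frac{bH}{64q^2(L+1)}-2^{d+1}\Big).$$
Because $H\ge Cq^2\ln q$, this is at least $cH/(q^{2+\omega}\ln q)$. Because $H/\epsilon\ge Cq^{2+\omega}\ln q$, it exceeds $\epsilon$ when $C$ is large enough. The planner is therefore not $\epsilon$-optimal. ∎
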